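# Transparent Kernels under Regular Models with Unknown Location and Scale: Nonexistence Results for Robust Divergences and a Characterization of Normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Basu–Lindsay approach to minimum divergence estimation, the data and the model are smoothed by the same fixed kernel. The kernel is transparent if smoothing leaves the influence function at the model unchanged for every parameter value. We ask when such kernels exist in regular models of smooth positive densities on $\mathbb R^d$ with unknown location, unknown scale and any finite number of further parameters. For the $S$-divergences with $\alpha>0$, and for a wide class of robust extended Bregman divergences, no bounded kernel is transparent, provided one member of the model satisfies a mild tail condition. For the power divergences, transparency means full efficiency. Here a kernel with a bounded, translation invariant envelope having finite second moment can be transparent only if every member of the model is normal. If such a transparent kernel is of convolution type, it is Gaussian. For GSB divergences with standard tuning parameters, we remove the tail condition in univariate location–scale models.

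**Keywords—** Basu and Lindsay approach, Transparent kernel, Extended Bregman divergence, GSB divergence, Characterization of the normal distribution

## 1 Introduction

Density-based minimum divergence methods aim to combine the efficiency of maximum likelihood with stability under contamination. Under continuous models most of them need a density estimate. In the approach of Beran (1977), its bandwidth must shrink at a suitable rate. Basu and Lindsay (1994) smoothed the model along with the data, which gives consistency at a fixed bandwidth but generally changes the asymptotic distribution. They called a kernel *transparent* when it does not, and gave examples for the normal, gamma and Poisson models. The difficulty of finding further examples is a recognized weakness of the method (Al Mohamad, 2015).

The idea has since been carried over to robust divergences. Ghosh and Basu (2017) defined $\alpha$-transparent kernels for the $S$-divergences, which include the density power divergences of Basu et al. (1998). Basak and Basu (preprint, Section 7), henceforth BB, did the same for the generalized $S$-Bregman (GSB) family of extended Bregman divergences. Both papers derive the consequences of transparency. To our knowledge, it has remained open whether such a kernel exists for $\alpha>0$, even under the $N(\mu,\sigma^2)$ model used in their numerical work.

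We study existence in regular models with unknown location and scale and arbitrary further parameters, such as covariance, skewness, tail or mixture parameters. No symmetry is assumed. There are three results.

1. Suppose the divergence downweights low densities at least like a positive power and satisfies a matching lower bound at high densities. If one member of the model satisfies a mild tail condition, then no bounded kernel is transparent (Theorem 1). The kernel need not be continuous, localized or of convolution type.
2. For the power divergences, a kernel of finite bandwidth (defined in Section 5) can be transparent only if the model consists of normal densities. A bounded transparent convolution kernel with finite variance is Gaussian (Theorem 2).
3. In univariate location–scale models, no bounded kernel is transparent for a GSB divergence with standard tuning parameters (defined in Section 2), unless $\alpha=\beta=0$. No tail condition is needed beyond regularity (Theorem 3).

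The proof of Theorem 2 passes to a small-noise limit, in which smoothed likelihood is known to be related to score matching (Hyvärinen, 2005; Lyu, 2009). It uses an exchangeable pair in the manner of Stein (1986). The limiting condition is the efficiency criterion of Nagai and Yano (2026). We also use the fact that the Wasserstein scores of location and scale are linear and quadratic (see Amari and Matsuda, 2024). The proof of Theorem 3 uses the symmetry of second derivatives as in Osband's principle (Fissler and Ziegel, 2016).

Sections 2 and 3 describe the divergences, models and kernels. Sections 4, 5 and 6 prove the three theorems, and Section 7 discusses their scope.

## 2 The Extended Bregman Divergence and Its Weight Function

For a strictly convex $\psi$ and an exponent $k$, the extended Bregman divergence is

$$D(g,f)=\int\left\{\psi(g^k)-\psi(f^k)-(g^k-f^k)\psi'(f^k)\right\}dx .$$

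The influence function at the model depends on $D$ only through the *weight*

$$\omega(t)=k^2t^{2k-1}\psi''(t^k).$$

We assume throughout that $\omega$ is positive and continuous on $(0,\infty)$ and bounded near zero. We write $\Omega$ for a primitive of $\omega(t)/t$, with $\Omega(0)=0$ whenever $\omega(t)/t$ is integrable at zero.

The GSB divergence with tuning parameters $(\alpha,\lambda,\beta)$ has

$$\omega(t)=A^2\beta^2e^{\beta t^A}t^{2A-1}+(1+\alpha)t^\alpha,\qquad A=1+\lambda(1-\alpha).\tag{1}$$

The choice $\beta=0$ gives the $S$-divergences, and $\alpha=-1$ gives the extended Bregman exponential divergences. The choice $\alpha=\beta=0$ gives the power divergences, with $\omega\equiv1$.

We call the tuning parameters *standard* in either of two cases:

- $\beta=0$ and $\alpha\ge0$;
- $\beta\neq0$, $A>1/2$, and either $\alpha\ge0$ or $\alpha=-1$.

The restriction $A>1/2$ is the one used by BB to bound the influence function.

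## 3 The Estimation Scheme and Transparent Kernels

We consider models on $\mathbb R^d$ of the form

$$f_\theta(y)=\sigma^{-d}f_\xi\!\left(\frac{y-\mu}{\sigma}\right),\qquad \theta=(\mu,\sigma,\xi)\in\mathbb R^d\times(0,\infty)\times\Xi .\tag{2}$$

The shape parameter $\xi$ ranges over an open subset of a Euclidean space, or is absent. Let $p$ be the dimension of $\theta$, and put $\ell_\xi=\log f_\xi$ and $u_\theta=\nabla_\theta\log f_\theta$. We call (2) a *regular model* under the following assumptions, which hold throughout.

1. The density $f_\xi(z)$ is positive, infinitely differentiable in $(\xi,z)$, and bounded in $z$ for each $\xi$.
2. The $p$ standardized scores $-\partial_{z_j}\ell_\xi$, $\,-d-z\cdot\nabla\ell_\xi$ and $\partial_{\xi_i}\ell_\xi$ are linearly independent, and have mean zero and finite variance under $f_\xi$.

Let $V_\xi$ be the span of these scores, with the norm of $L^2(f_\xi)$. Every nonzero element of $V_\xi$ takes both signs.

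A *kernel* is a measurable function $W(x,y)\ge0$ on $\mathbb R^d\times\mathbb R^d$, free of $\theta$, with $\int W(x,y)\,dx=1$ for every $y$. The bandwidth is absorbed in $W$. As in BB, all kernels are bounded. Write $W_y=W(\cdot,y)$ and $Kg(x)=\int W(x,y)g(y)\,dy$, and set

$$f^*_\theta=Kf_\theta,\qquad \tilde u_\theta=\frac{K(f_\theta u_\theta)}{f^*_\theta},\qquad u^*_\theta(y)=\int\omega(f^*_\theta(x))\,\tilde u_\theta(x)\,W(x,y)\,dx .$$

The set where $f^*_\theta=0$ does not depend on $\theta$ and is omitted from such integrals. By Fubini's theorem, $u^*_\theta$ exists almost everywhere and belongs to $L^1(f_\theta)$.

The Basu–Lindsay estimator minimizes the divergence between the kernel density estimate and $f^*_\theta$. Up to centering and a matrix factor, its influence function at the model is $u^*_\theta$, while that of the unsmoothed functional is $\omega(f_\theta)u_\theta$ (see BB, Sections 4 and 5, for the GSB case).

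**Definition.** The kernel $W$ is *transparent* if for every $\theta$ there are a nonsingular matrix $M(\theta)$ and a vector $L(\theta)$ such that

$$u^*_\theta(y)=M(\theta)\,\omega(f_\theta(y))\,u_\theta(y)+L(\theta)\quad\text{for almost all }y.\tag{3}$$

Condition (37) of BB also restricts the dependence of $M$ and $L$ on $\theta$, so our nonexistence results apply to it as well. When $\omega\equiv1$, Equation (3) says that the estimator has the efficient influence function.

We use two standard facts repeatedly. First, let $E$ be a finite-dimensional space of locally integrable functions. A locally integrable function belongs to $E$ if it is annihilated by every test function that annihilates $E$. Second, Lebesgue's differentiation theorem applies to the bounded $L^1$-valued map $y\mapsto W_y$. Thus almost every $\mu$ is a *Lebesgue point*, at which

$$\lim_{\sigma\to0}\int\|W_{\mu+\sigma z}-W_\mu\|_1\,|g(z)|\,dz=0\quad\text{for every }g\in L^1.\tag{4}$$

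The letter $C$ denotes constants that may change from line to line.

## 4 Nonexistence of Transparent Kernels for Robust Divergences

In this section we add two assumptions, for some common $\gamma>0$.

3. The ratio $\omega(t)/t^\gamma$ is bounded on $(0,1]$ and bounded away from zero on $[1,\infty)$.
4. For at least one $\xi$, the functions $|z|^df_\xi(z)$ and $|z|f_\xi^\gamma(z)v(z)$, $v\in V_\xi$, are bounded.

Assumption 4 holds for every $\gamma>0$ if some member of the model has exponentially decaying tails and polynomially bounded scores. This covers the normal, logistic, skew-normal and finite normal mixture models on their regular parameter sets. It also holds for the Student model with unknown degrees of freedom, by taking these large.

Fix $\xi$ as in Assumption 4, and write $f=f_\xi$, $V=V_\xi$ and $f_\sigma(t)=\sigma^{-d}f(t/\sigma)$. Let $f^*_{\mu,\sigma}$ be the smoothed density at $(\mu,\sigma,\xi)$, and put $f^*_{\mu,0}=W_\mu$. For $\sigma\ge0$ and $\chi\in C_c^\infty(\mathbb R^d)$ define

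$$\Lambda_\sigma(\mu,y)=\int\Omega(f^*_{\mu,\sigma}(x))\,W(x,y)\,dx,\qquad H^\chi_\sigma(t)=\int\chi(\mu)\Lambda_\sigma(\mu,\mu+t)\,d\mu .$$

By Assumption 3, $0\le\Lambda_\sigma\le\Omega(\|W\|_\infty)<\infty$. Averaging over $\mu$ will take the place of smoothness of the kernel.

**Lemma 1.** *The function $H_0^\chi$ is continuous, and $H^\chi_\sigma\to H^\chi_0$ uniformly as $\sigma\to0$. If $\sigma>0$ and $u^*_{j,\mu,\sigma}$ is the $\mu_j$-component of $u^*_{(\mu,\sigma,\xi)}$, then, as distributions in $t$,*

$$\int\chi(\mu)\,u^*_{j,\mu,\sigma}(\mu+t)\,d\mu=-\partial_jH^\chi_\sigma(t)-H^{\partial_j\chi}_\sigma(t).\tag{5}$$

*Proof.* We have

$$|H_0^\chi(t)-H_0^\chi(t')|\le C\int|\chi(\mu)|\,\|W_{\mu+t}-W_{\mu+t'}\|_1\,d\mu,$$

which tends to zero as $t'\to t$ by continuity of translation in $L^1$.

For each $\varepsilon>0$, the bound $|\Omega(a)-\Omega(b)|\le\varepsilon+C_\varepsilon|a-b|$ holds on $[0,\|W\|_\infty]$. Hence

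$$\sup_y|\Lambda_\sigma(\mu,y)-\Lambda_0(\mu,y)|\le\varepsilon+C_\varepsilon\|W\|_\infty\|f^*_{\mu,\sigma}-W_\mu\|_1 .$$

Uniform convergence follows from (4) and dominated convergence.

Since $\nabla f\in L^1$ and $W$ is bounded, $f^*_{\mu,\sigma}(x)$ is continuously differentiable in $\mu$, and $\partial_{\mu_j}\Omega(f^*_{\mu,\sigma})=\omega(f^*_{\mu,\sigma})\tilde u_j$. The integral of the absolute value of this derivative against $W(x,y)f_\sigma(y-\mu)\,dx\,dy$ is bounded in $\mu$, and $f_\sigma$ is locally bounded below. Fubini's theorem therefore gives $u^*_{j,\mu,\sigma}(y)=\partial_{\mu_j}\Lambda_\sigma(\mu,y)$ as distributions in $(\mu,y)$. Testing against $\chi(\mu)\zeta(y-\mu)$ yields (5). ∎

**Lemma 2.** *If all distributional derivatives $\partial_{y_i}\partial_{\mu_j}\Lambda_0$ vanish, then $W_y$ is the same density for almost all $y$.*

*Proof.* By mollification, $\Lambda_0(\mu,y)-\Lambda_0(\mu,y')-\Lambda_0(\mu',y)+\Lambda_0(\mu',y')=0$ almost everywhere. That is,

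$$\int\{\Omega(W_\mu)-\Omega(W_{\mu'})\}(W_y-W_{y'})\,dx=0 .$$

For almost every pair of Lebesgue points $(\mu,\mu')$, we may average $y$ and $y'$ over balls shrinking to $\mu$ and $\mu'$. This gives the identity with $y=\mu$ and $y'=\mu'$. Since $\Omega$ is strictly increasing, $W_\mu=W_{\mu'}$. ∎

**Theorem 1.** *Under Assumptions 1–4, no bounded kernel is transparent.*

*Proof.* Suppose that $W$ is transparent. Fix $\chi$ and $j$, and let $h_\sigma$, $\sigma\ge0$, be the right side of (5). By Lemma 1, $h_\sigma\to h_0$ as distributions. For $\sigma>0$, Equations (3) and (5) give

$$h_\sigma(t)=\omega(f_\sigma(t))\,v_\sigma(t/\sigma)+c_\sigma,\qquad v_\sigma\in V,\quad c_\sigma\in\mathbb R.\tag{6}$$

We examine this identity first at distances of order $\sigma$ and then at fixed distances.

We claim that

$$\sigma^{1-d\gamma}\|v_\sigma\|\to0\quad\text{as }\sigma\to0.\tag{7}$$

Otherwise there is a sequence $\sigma\to0$ along which $\sigma^{1-d\gamma}\|v_\sigma\|\ge\eta>0$. Since $V$ is finite-dimensional, we may also assume that $v_\sigma/\|v_\sigma\|$ converges locally uniformly to some $v\neq0$ in $V$. Passing to a subsequence and replacing $\chi$ by $-\chi$ if necessary, we may assume that $c_\sigma\ge0$.

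Choose a smooth probability density $\zeta$ supported in a closed ball on which $v>0$. On this ball, Assumption 3 gives $\omega(\sigma^{-d}f(z))\ge C^{-1}\sigma^{-d\gamma}$ for small $\sigma$. By (6), eventually

$$\sigma\int h_\sigma(\sigma z)\zeta(z)\,dz\ge C^{-1}\eta .$$

By (5), the left side equals

$$\int H^\chi_\sigma(\sigma z)\,\partial_j\zeta(z)\,dz-\sigma\int H_\sigma^{\partial_j\chi}(\sigma z)\,\zeta(z)\,dz,$$

which tends to $H_0^\chi(0)\int\partial_j\zeta=0$. This contradiction proves (7).

Now let $|t|\ge\delta>0$. Assumption 4 gives $f_\sigma(t)\le C\delta^{-d}$, so that $\omega(f_\sigma(t))\le C_\delta f_\sigma^\gamma(t)$. Using Assumption 4 again,

$$|\omega(f_\sigma(t))\,v_\sigma(t/\sigma)|\le C_\delta\,\sigma^{1-d\gamma}\|v_\sigma\|/|t|\to0$$

uniformly on $|t|\ge\delta$. Hence $c_\sigma$ converges to some $c$, and $h_0=c$ on $\mathbb R^d\setminus\{0\}$.

The distribution $h_0-c$ is thus supported at the origin. Its value on a test function is unchanged when that function is multiplied by a smooth cutoff equal to one near the origin and supported in $|t|\le\varepsilon$. By the definition of $h_0$, this value is at most

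$$C\varepsilon^{d-1}\sup_{|t|\le\varepsilon}|H_0^\chi(t)-H_0^\chi(0)|+C\varepsilon^d$$

in absolute value. The bound tends to zero with $\varepsilon$, so $h_0=c$ on $\mathbb R^d$.

It follows that $\partial_{\mu_j}\Lambda_0$ annihilates $\chi(\mu)\,\partial_i\zeta(y-\mu)$ for all test functions $\chi,\zeta$ and all $i,j$. The products $\chi(\mu)\zeta(y-\mu)$ span a dense space of test functions, so $\partial_{y_i}\partial_{\mu_j}\Lambda_0=0$. By Lemma 2, $W_y$ does not depend on $y$, and therefore $u^*_\theta=0$. As $M(\theta)$ is nonsingular, (3) makes $\omega(f_\theta)u_\theta$ constant. This is impossible, since each of its components takes both signs. ∎

**Corollary 1.** *In a regular model satisfying Assumption 4 with the indicated $\gamma$, no bounded kernel is transparent for*

- *an $S$-divergence or density power divergence with $\alpha>0$, where $\gamma=\alpha$;*
- *a GSB divergence with $\alpha>0$, $\beta\ne0$ and $A>1/2$, where $\gamma=\min(\alpha,2A-1)$;*
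- *a GSB divergence with $\alpha=-1$, $\beta>0$ and $A>1/2$, where $\gamma=2A-1$.*

*Proof.* In each case, (1) satisfies Assumption 3. ∎

## 5 Transparent Kernels for the Power Divergences

In this section $\omega\equiv1$, and only Assumptions 1 and 2 are imposed on the model. We say that $W$ has *finite bandwidth* if

$$W(x,y)\le w_0(x-y),\qquad w_0\text{ bounded},\qquad\int(1+|s|^2)\,w_0(s)\,ds<\infty .$$

This includes the Gaussian, Epanechnikov and uniform kernels, their versions with a variable bandwidth bounded away from zero and infinity, and regular histogram binning.

For $g\ge0$ with $\int(1+|s|^2)g<\infty$, put

$$\mathsf C(g)=\int ss^Tg-\frac{(\int sg)(\int sg)^T}{\int g},\qquad \mathsf C(0)=0 .$$

Let $\Gamma(x)=\mathsf C(W(x,x+\cdot))$, a bounded matrix function. Choose radii $R_n\to\infty$ along which its averages over the balls $|x|\le R_n$ converge, and call the limit $\bar\Gamma$.

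**Lemma 3.** *If $W$ has finite bandwidth, then $\bar\Gamma$ is positive definite.*

*Proof.* Let $r(x)=\int W(x,y)\,dy\le\|w_0\|_1$. The densities $W(y+\cdot,y)$ are uniformly tight, so the averages of $r$ over large balls have lower limit at least one. Thus $\{r\ge1/2\}$ has positive lower density.

Given a unit vector $e$, choose $\eta>0$ such that $w_0$ has mass at most $1/4$ in every slab $\{|e\cdot s-c|\le\eta\}$. Where $r(x)\ge1/2$,

$$e^T\Gamma(x)e=\min_c\int(e\cdot s-c)^2\,W(x,x+s)\,ds\ge\eta^2/4 .$$

Hence $e^T\bar\Gamma e>0$. ∎

**Lemma 4.** *If $W$ has finite bandwidth and is transparent, then for every $\xi$ the operator*

$$\mathcal L_\xi v=f_\xi^{-1}\operatorname{div}(f_\xi\,\bar\Gamma\,\nabla v)$$

*maps $V_\xi$ into itself.*

*Proof.* Drop the index $\xi$. Draw $Y$ from $f_\theta$ and $X$ from $W_Y$, and let $Y'$ be a conditionally independent copy of $Y$ given $X$. Let $Z,Z',\tilde X$ be the images of $Y,Y',X$ under $y\mapsto(y-\mu)/\sigma$, and put $\Delta=Y-Y'$. Both $X-Y$ and $X-Y'$ have densities bounded by $w_0$. Hence $|\Delta|^2$ is uniformly integrable over all $\theta$.

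Define $T_\theta v(Z)=E[v(Z')\mid Z]$, a self-adjoint operator on $L^2(f)$ that preserves means. Since $u^*_\theta(Y)=E[u_\theta(Y')\mid Y]$, transparency gives $T_\theta V\subset V$. Consider the nonnegative symmetric form

$$\mathcal E_\theta(v,b)=\langle v-T_\theta v,b\rangle=\tfrac12E\big[\{v(Z)-v(Z')\}\{b(Z)-b(Z')\}\big].$$

For $b\in C_c^\infty$ we have $\sigma^2\mathcal E_\theta(b,b)\le C\|\nabla b\|_\infty^2$.

We first obtain a similar bound on $V$. Choose $b_1,\dots,b_p\in C_c^\infty$ such that $\|v\|\le C\max_i|\langle v,b_i\rangle|$ on $V$. Let $\kappa$ be the largest eigenvalue of $I-T_\theta$ on $V$, with unit eigenvector $v$. By the Cauchy–Schwarz inequality,

$$\kappa\le C\max_i|\mathcal E_\theta(v,b_i)|\le C\kappa^{1/2}/\sigma .$$

Consequently

$$\sigma^2\mathcal E_\theta(v,v)\le C\|v\|^2\quad\text{for all }v\in V\text{ and all }\mu,\sigma.\tag{8}$$

Fix $v\in V$ and $b\in C_c^\infty$. We claim that, as $\sigma\to\infty$, uniformly in $\mu$,

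$$\sigma^2\mathcal E_\theta(v,b)=\tfrac12E\big[(\Delta\cdot\nabla v(\tilde X))(\Delta\cdot\nabla b(\tilde X))\big]+o(1).\tag{9}$$

Let $\mathcal G$ be the event that $|Y-X|\le R$ and $|Y'-X|\le R$. On $\mathcal G$, both integrands vanish unless $\tilde X$ is within $R/\sigma$ of the support of $b$. By Taylor's formula they differ by $O(1/\sigma)$ for fixed $R$. By (8), the complement contributes at most $C(E[|\Delta|^2;\mathcal G^c])^{1/2}$ on the left. It contributes at most $CE[|\Delta|^2;\mathcal G^c]$ on the right. Both bounds tend to zero uniformly as $R\to\infty$, which proves (9).

For $x=\mu+\sigma z$,

$$\tfrac12E[\Delta\Delta^T\mid X=x]\,f^*_\theta(x)=\sigma^{-d}\,\mathsf C\big(s\mapsto W(x,x+s)f(z+s/\sigma)\big).$$

On functions $0\le g\le\|f\|_\infty w_0(-\cdot)$, the map $\mathsf C$ is uniformly continuous for the norm $\int(1+|s|^2)|g|$. This is clear when $\int g$ is bounded below. When $\int g$ is small, domination makes $\int|s|^2g$, and hence $\mathsf C(g)$, small. We may therefore replace $f(z+s/\sigma)$ by $f(z)$, and (9) becomes

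$$\sigma^2\mathcal E_\theta(v,b)=\int\nabla v(z)^T\,\Gamma(\mu+\sigma z)\,\nabla b(z)\,f(z)\,dz+o(1),$$

uniformly in $\mu$.

If $b$ is orthogonal to $V$, the left side is zero. Average over $|\mu|\le R_n$, let $n\to\infty$, and then let $\sigma\to\infty$. This gives

$$0=\int\nabla v^T\bar\Gamma\,\nabla b\,f=-\int(\mathcal Lv)\,b\,f .$$

Since this holds for every test function $b$ orthogonal to $V$, we have $\mathcal Lv\in V$. ∎

**Lemma 5.** *Suppose that $\mathcal L_\xi V_\xi\subset V_\xi$ for every $\xi$, with a common positive definite matrix $\bar\Gamma$. Then every $f_\xi$ is a normal density.*

*Proof.* After a linear change of variables, take $\bar\Gamma=I$. Fix $\xi$ and drop it from the notation.

*Step 1: the score space contains linear functions and $|z|^2$, up to constants.* Call $\int|\nabla h|^2f$ the energy of $h$. Let $\eta_R$ be smooth compactly supported cutoffs increasing to one, with $|\nabla\eta_R|\le C/R$. For $v\in V$, integration by parts gives

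$$\int\eta_R^2|\nabla v|^2f\le2\|v\|\,\|\mathcal Lv\|+4\int v^2|\nabla\eta_R|^2f,$$

so $v$ has finite energy. A smooth function $h$ of finite energy with $\mathcal Lh=0$ is constant, because

$$\int\eta_R\frac{|\nabla h|^2}{1+h^2}f=-\int\arctan(h)\,\nabla\eta_R\cdot\nabla h\,f\to0 .$$

Thus $\mathcal L$ is injective, and hence bijective, on $V$. It follows that every smooth $h$ of finite energy with $\mathcal Lh\in V$ belongs to $V+\mathbb R$.

This applies to $z_j$, since $\mathcal Lz_j=\partial_j\ell\in V$. In particular $f$ has finite second moments, so $|z|^2$ has finite energy. As $\mathcal L|z|^2=2(d+z\cdot\nabla\ell)\in V$, it applies to $|z|^2$ too.

Hence, for every $\theta$, the $(p+1)$-dimensional space $S_\theta=\operatorname{span}\{1,u_\theta\}$ contains $y_1,\dots,y_d$ and $|y|^2$. It is also invariant under $h\mapsto f_\theta^{-1}\operatorname{div}(f_\theta\nabla h)$.

*Step 2: the model contains small Gaussian tilts of $f$.* Let $q(y)=a\cdot y-\tau|y|^2/2$, and write $q=e(\theta)\cdot u_\theta+c(\theta)$. The vector $e(\theta)$ is linear in $(a,\tau)$. It is smooth in $\theta$, since it is locally determined by evaluating this identity at $p+1$ suitable points.

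For small $(a,\tau)$, the solution of $\dot\theta=e(\theta)$ starting at $(0,1,\xi)$ exists up to time one. Along it, the derivative of $\log f_\theta$ is $q$ up to a constant. The endpoint therefore has density proportional to $fe^{q}$.

*Step 3: $\ell$ is a polynomial.* The operator of the tilted density is $\mathcal L+\mathcal D$, where $\mathcal D=(a-\tau y)\cdot\nabla$. By Steps 1 and 2, it has an invariant space of dimension $p+1$ containing $1$ and $y_j$. This space contains

$$\partial_j\ell=(\mathcal L+\mathcal D)y_j-(a_j-\tau y_j).$$

Therefore, for any points $y^{(0)},\dots,y^{(p+1)}$ and all small $(a,\tau)$,

$$\det\big[(\mathcal L+\mathcal D)^n\partial_j\ell\,(y^{(i)})\big]_{i,n=0}^{p+1}=0 .$$

This determinant is a polynomial in $(a,\tau)$, so it vanishes identically. Its homogeneous part of degree $1+\dots+(p+1)$ is the same determinant with $\mathcal L$ deleted. Hence, for every $(a,\tau)$, the functions $\mathcal D^n\partial_j\ell$, $0\le n\le p+1$, are linearly dependent.

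Taking $\mathcal D=\partial_i$ shows that $\partial_j\ell$ satisfies a nontrivial linear differential equation with constant coefficients in each variable. It is therefore an exponential polynomial, and so is entire. Taking $\mathcal D=y\cdot\nabla$ gives $P(y\cdot\nabla)\partial_j\ell=0$ for some nonzero polynomial $P$. The homogeneous Taylor term of degree $n$ then vanishes unless $P(n)=0$. Thus $\ell$ is a polynomial.

*Step 4: $\ell$ is quadratic.* Suppose that $\ell$ has degree $m\ge3$ and leading form $\ell_m$. Let $e$ maximize $|\ell_m|$ on the unit sphere, so that $\nabla\ell_m(e)=m\ell_m(e)e\ne0$.

Let $P$ be a polynomial of degree $n\ge1$ whose leading form $P_n$ does not vanish at $e$. The part of $\mathcal LP$ of degree $n+m-2$ is $\nabla\ell_m\cdot\nabla P_n$, whose value at $e$ is $mn\,\ell_m(e)P_n(e)\neq0$. Iterating from $P=|y|^2$ produces polynomials of unbounded degree in $V+\mathbb R$, which is impossible. So $\ell$ is quadratic and $f$ is normal. ∎

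**Lemma 6.** *Suppose that every member of the model is normal and that $W(x,y)=w(x-y)$ is transparent, where $w$ is a bounded density with finite second moments. Then $w$ is normal.*

*Proof.* After a linear change of variables, the model contains $N(0,\sigma^2I)$ for all $\sigma$. Let $\varphi$ be the standard normal density, let $U$ have density $w$, and put

$$G(\varepsilon,x)=\log E\varphi(x-\varepsilon U),\qquad Q_\varepsilon(z)=E\,G(\varepsilon,z+\varepsilon U).$$

For $|\varepsilon|\le1$, Jensen's inequality gives $-C(1+|x|^2)\le G\le0$.

With $\varepsilon=1/\sigma$, Fubini's theorem gives $-\partial_jQ_\varepsilon=T_\theta z_j$ as distributions. By transparency this is a score, and all scores of the model have degree at most two. So $Q_\varepsilon$ is a polynomial. Its growth shows that it has degree at most two for $0<\varepsilon\le1$.

By Fatou's lemma, $Q_1(z)\to-\infty$ as $|z|\to\infty$. Hence $Q_1(z)\le C-c|z|^2$ for some $c>0$. We also have

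$$G(1,z+u)\ge\log P(|U-z|\le1)-C(1+|u|^2).$$

Integrating against $w(u)$ gives $P(|U-z|\le1)\le Ce^{-c|z|^2}$. Thus $U$ has all moments, and $G$ is smooth in $(\varepsilon,x)$.

For fixed $z$, expand $G(\varepsilon,z+\varepsilon U)$ by Taylor's formula on the event $|\varepsilon U|\le1$. The complement contributes $O(\varepsilon^N)$ for every $N$. So $Q_\varepsilon(z)$ has an asymptotic expansion in powers of $\varepsilon$, in which the coefficient of $\varepsilon^n$, $n\ge1$, is

$$\frac1{n!}E\left[\frac{(-U\cdot\nabla)^n\varphi}{\varphi}+(U\cdot\nabla)^n\log\varphi\right](z)+R_n(z).$$

Here $R_n$ depends only on moments of $U$ of order less than $n$. By induction, each coefficient is a pointwise limit of polynomials of degree at most two, and so is such a polynomial.

The same conclusions hold for a normal vector $U_0$ with the mean and covariance of $U$. Suppose that $n\ge3$ is the first order at which their moments differ. The two coefficients of $\varepsilon^n$ then differ by

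$$\sum_{|\mathbf m|=n}\frac{EU^{\mathbf m}-EU_0^{\mathbf m}}{\mathbf m!}\,He_{\mathbf m}(z),$$

where the $He_{\mathbf m}$ are Hermite polynomials. This has degree $n\ge3$, a contradiction. All moments therefore agree, and $U$ is normal. ∎

**Theorem 2.** *Let $\omega\equiv1$ and let the model be regular. If a kernel of finite bandwidth is transparent, then every member of the model is normal. If this kernel is of convolution type, it is Gaussian.*

*In particular, for $d=1$, a bounded convolution kernel with finite variance is transparent if and only if the model is $N(\mu,\sigma^2)$ and the kernel is Gaussian.*

*Proof.* Necessity follows from Lemmas 3–6. Sufficiency is the example of Basu and Lindsay (1994). The smoothed scores span the quadratic polynomials modulo constants, and convolution with a Gaussian density maps this space onto itself. ∎

**Remark.** By Theorem 3 of Nagai and Yano (2026), and under their regularity conditions, score matching is efficient exactly when the Fisher scores are linear combinations of the Wasserstein scores. This implies $\mathcal L_\xi V_\xi\subset V_\xi$ with $\bar\Gamma=I$. Lemma 5 therefore also shows that score matching can be efficient throughout a regular model (2) only if the model consists of normal densities.

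## 6 The GSB Divergence under Univariate Location–Scale Models

Corollary 1 leaves out some natural cases. Examples are the Cauchy model with small $\alpha$ and the Bregman exponential divergence with $\beta<0$. We now treat these when $d=1$ and $\theta=(\mu,\sigma)$.

The weight is (1) with standard tuning parameters. Write $f$ for the standardized density, $\rho=-f'/f$ and $G_\theta=\Omega(f_\theta)$, so that $\nabla G_\theta=\omega(f_\theta)u_\theta$. In this section $\nabla$ acts on $\theta$. Since nonzero scores take both signs, the functions $1,\partial_\mu G_\theta,\partial_\sigma G_\theta$ are linearly independent. Let $\mathcal N$ be the class of bounded, compactly supported functions with integral zero.

**Lemma 7.** *Let $W$ be bounded and transparent. Then $M$ is continuous. If $M(\theta)$ is not a multiple of the identity, there are linearly independent $e_1,e_2\in\mathbb R^2$ with*

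$$e_1^T\nabla^2G_\theta\,e_2\in\operatorname{span}\{1,\partial_\mu G_\theta,\partial_\sigma G_\theta\}.\tag{10}$$

*If $M(\theta)=m(\theta)I$ for all $\theta$, then $m$ is constant and, for $\nu\in\mathcal N$,*

$$\int K\nu\,\{\Omega(f^*_\theta)-\Omega(f^*_{\theta'})\}\,dx=m\int\nu\,\{\Omega(f_\theta)-\Omega(f_{\theta'})\}\,dy.\tag{11}$$

*Proof.* Multiply (3) by $f_\theta u_\theta^T$ and integrate. This gives $J^*=MJ$, where

$$J^*=\int\omega(f^*_\theta)f_\theta^*\,\tilde u_\theta\tilde u_\theta^T,\qquad J=\int\omega(f_\theta)f_\theta\,u_\theta u_\theta^T .$$

As $J^*$ is symmetric and $J$ is positive definite, $M^T=J^{-1}J^*$ is diagonalizable over $\mathbb R$.

For $\nu\in\mathcal N$ put $G_\nu(\theta)=\int\nu G_\theta$. By (3),

$$M(\theta)\nabla G_\nu(\theta)=\int\frac{K\nu}{f^*_\theta}\,\omega(f^*_\theta)\,\nabla f^*_\theta\,dx .\tag{12}$$

The ratio $K\nu/f^*_\theta$ is bounded, locally uniformly in $\theta$. The map $\theta\mapsto f_\theta$ is continuously differentiable into $L^1$, because $f'$ and $zf'$ are integrable. Hence the field (12) is continuous. By Fubini's theorem, its integral along any piecewise smooth path from $\theta'$ to $\theta$ is the left side of (11). So it is the gradient of a $C^1$ function $P_\nu$.

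Near any point we can choose $\nu_1,\nu_2\in\mathcal N$ such that $x_i=G_{\nu_i}(\theta)$ are local coordinates. Equation (12) then shows that $M$ is continuous.

Suppose that $\nabla G_\nu(\theta)=0$ at a given $\theta$. Then $\nabla P_\nu$ is differentiable there, with derivative $M(\theta)\nabla^2G_\nu(\theta)$. This matrix is symmetric, being a second derivative. If $M(\theta)$ is not scalar, take eigenvectors $e_1,e_2$ of $M(\theta)^T$ with distinct eigenvalues. Symmetry forces $e_1^T\nabla^2G_\nu(\theta)e_2=0$. As this holds for every $\nu$ annihilating $1$ and $\nabla G_\theta$, we obtain (10).

If $M=mI$, then $dP_{\nu_i}=m\,dx_i$. So $P_{\nu_i}$, and hence $m$, locally depends on $x_i$ alone. This holds for both $i=1$ and $i=2$, so $m$ is constant. Integrating (12) gives (11). ∎

**Lemma 8.** *If $\beta=0$ and $\alpha>0$, then (10) fails at every $\theta$ for all linearly independent $e_1,e_2$.*

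*Proof.* Here $G_\theta(y)$ is a multiple of $\sigma^{-\alpha}g((y-\mu)/\sigma)$, where $g=f^\alpha$ is bounded and nonconstant. Relation (10) is a second order differential equation for $g$. Its leading coefficient is a product of two non-proportional affine functions of $z$. After a translation it reads

$$z(1+\varepsilon z)g''+(a+bz)g'+cg=c_0,$$

with real constants. The Taylor coefficients of $g$ at zero satisfy

$$(n+1)(n+a)\,g_{n+1}=-\{\varepsilon n(n-1)+bn+c\}\,g_n,\qquad n\ge1.\tag{13}$$

Thus the Taylor series converges near zero to a solution. The difference $h$ between $g$ and this solution solves the homogeneous equation and vanishes to infinite order at zero. The vector $Y=(h,zh')$ satisfies $|z||Y'|\le C|Y|$ near zero. Hence $|Y(z)|\le|z/z_0|^C|Y(z_0)|$ for $z_0$ between $0$ and $z$, and letting $z_0\to0$ gives $h=0$.

The same argument applies at the other zero of the leading coefficient, if there is one. So $g$ is real analytic. The equation has no nonreal singular points, so $g$ extends to an entire function.

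If the series terminates, $g$ is a nonconstant polynomial and is unbounded. Suppose that it does not terminate. If $\varepsilon\ne0$, then (13) gives a finite radius of convergence. If $\varepsilon=0$, the coefficients eventually have constant or alternating signs, so $g$ is unbounded on a half-line. Every case is contradictory. ∎

**Lemma 9.** *If $\beta\ne0$ and $A>1/2$, then the constant function and the five first and second derivatives of $G_\theta$ are linearly independent, except for a discrete set of values of $\sigma$.*

*Proof.* Let $U=(\rho,z\rho-1)^T$, which never vanishes. We first show that

$$U_1,\quad U_2,\quad f^AU_1^2,\quad f^AU_1U_2,\quad f^AU_2^2\tag{14}$$

are linearly independent. Put $F=f^A$ and

$$v=FU=(-F'/A,\;-zF'/A-F)^T .$$

A linear relation among (14) gives $l(v)=q(v)$ for a linear form $l$ and a quadratic form $q$, not both zero. Every nonzero linear form in $v$ takes both signs. If $l=0$, the connected curve $v$ lies in $\{q=0\}\setminus\{0\}$, and hence in a single ray, which is impossible.

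So $l\ne0$, and $l(v)$ vanishes somewhere. Then $q$ vanishes on the line $l=0$, so $q=l\tilde l$ for a linear form $\tilde l$. On a component $\mathcal I$ of $\{l(v)\neq0\}$ we have $\tilde l(v)=1$. Since $|v|\le Cf^{1/2}|U|\in L^2(\mathbb R)$, the interval $\mathcal I$ is bounded. At its endpoints $l(v)=0$ and $\tilde l(v)=1$, so $l$ and $\tilde l$ are independent.

At an interior extremum of $l(v)$ we therefore have $v'=0$, which gives $F'=0$ there. Write $\tilde l(v)=av_1+bv_2$. Differentiating $\tilde l(v)=1$ gives

$$(a+bz)F''+(1+A)bF'=0 .$$

So $|a+bz|^{1+A}F'$ is constant on $\mathcal I$, and the constant is zero. Then $v$ is constant on $\mathcal I$, although $l(v)$ vanishes at the endpoints and not inside. This proves the independence of (14).

Now put $s=1/\sigma$ and $\omega_1(t)=t\omega'(t)$. Up to powers of $\sigma$, the six functions in the statement form the row

$$\big(1,\ \ \omega(sf)U,\ \ \omega(sf)N+\omega_1(sf)UU^T\big).$$

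Here $N=\sigma^2\nabla u_\theta$ depends only on $z$, and a symmetric matrix is listed by its three entries. Choose $z_1,\dots,z_5$ at which (14) has a nonzero determinant, and $z_0$ with $f(z_0)<\min_{i\ge1}f(z_i)$. Let $\mathsf D(s)$ be the determinant of the six resulting rows.

By (1), row $i$ is the sum of two parts. One contains the factor $\exp\{\beta s^Af^A(z_i)\}$ and has first entry zero. The other contains only powers of $s$ and has first entry one. Thus $\mathsf D(s)$ is a finite linear combination of terms

$$s^\kappa\exp\Big\{\beta s^A\sum_{i\in S}f^A(z_i)\Big\},$$

with $S$ a proper subset of $\{0,\dots,5\}$. The sum in the exponent is largest for $S=\{1,\dots,5\}$, and only for this set. The coefficient of that exponential is a nonzero multiple of

$$s^{5(2A-1)}\det\big[\,U,\ \ N+(2A-1+A\beta s^Af^A)UU^T\,\big]_{z_1,\dots,z_5}.$$

By the choice of $z_1,\dots,z_5$, the highest power of $s$ here has a nonzero coefficient.

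The functions $s^\kappa e^{cs^A}$ are linearly independent for distinct pairs $(\kappa,c)$. So $\mathsf D$ is a real analytic function that is not identically zero, and its zeros are isolated. ∎

**Theorem 3.** *Consider a regular univariate location–scale model and a GSB divergence with standard tuning parameters and $(\alpha,\beta)\neq(0,0)$. Then no bounded kernel is transparent.*

*Proof.* Suppose that $W$ is transparent. By Lemmas 7–9, $M$ is scalar on a dense set, and hence everywhere. So $M=mI$ for a constant $m\ne0$. Fix a Lebesgue point $\mu$.

First let $\alpha\ge0$. Since $\int f'=0$, Equation (4) gives $\sigma\|\partial_\mu f^*_\theta\|_1\to0$ as $\sigma\to0$. So $\sigma$ times the location component of $u^*_\theta(\mu+\sigma z)$ tends to zero in $L^1(f)$. By (3), this function is

$$m\,\omega(f(z)/\sigma)\,\rho(z)+c_\sigma .$$

Choose two compact intervals on which $\rho$ is respectively positive and negative. On both, $\omega(f/\sigma)\ge1$ for small $\sigma$. Whatever the sign of $c_\sigma$, the function is bounded away from zero on one of them, a contradiction.

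Now let $\alpha=-1$. Then $\Omega(0)=0$, and the expressions in braces in (11) are bounded. By approximation in $L^1$, (11) holds for $\nu=f_\theta-f_{\theta'}$. Take $\theta=(\mu,\sigma)$ and $\theta'=(\mu,\sigma')$. The left side is at most $\Omega(\|W\|_\infty)\|f^*_\theta-f^*_{\theta'}\|_1$ in absolute value, which tends to zero as $\sigma,\sigma'\to0$ by (4).

The integrand on the right is nonnegative, and $f_{\theta'}\to0$ in measure as $\sigma'\to0$. By Fatou's lemma, for every $\sigma\le1$ the lower limit of its integral is at least

$$\int f_\theta\,\Omega(f_\theta)=\int f\,\Omega(f/\sigma)\ge\int f\,\Omega(f)>0 .$$

This again contradicts $m\ne0$. ∎

**Corollary 2.** *Under the $N(\mu,\sigma^2)$ model, a GSB divergence with standard tuning parameters has a bounded transparent kernel if and only if $\alpha=\beta=0$.*

*Proof.* Combine Theorems 2 and 3. ∎

## 7 Conclusion

Within the classes considered here, transparency with unknown location and scale requires both a normal model and the weight of the likelihood. Adding shape parameters does not help, although it enlarges the space in which Equation (3) may be solved. In particular, under the $N(\mu,\sigma^2)$ model with a bounded kernel and standard tuning parameters, the hypothesis of Lemma 8 of BB can hold only in the power divergence case.

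The results concern exact transparency of one kernel at all parameter values. They do not measure the effect of smoothing, which may be small. Nor do they cover a bandwidth proportional to an estimated scale, for which Equation (3) is needed at only one ratio of bandwidth to scale. We also leave open whether Assumption 4 can be removed from Theorem 1 in general, and whether Theorem 2 holds without the finite bandwidth condition.

## References

Al Mohamad, D. (2015). Towards a better understanding of the dual representation of phi divergences. arXiv:1506.02166.

Amari, S. and Matsuda, T. (2024). Information geometry of Wasserstein statistics on shapes and affine deformations. *Information Geometry*; arXiv:2307.12508.

Basak, S. and Basu, A. The extended Bregman divergence and parametric estimation in continuous models. Preprint.

Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika* 85, 549–559.

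Basu, A. and Lindsay, B. G. (1994). Minimum disparity estimation for continuous models: efficiency, distributions and robustness. *Annals of the Institute of Statistical Mathematics* 46, 683–705.

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Annals of Statistics* 5, 445–463.

Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. *Annals of Statistics* 44, 1680–1707.

Ghosh, A. and Basu, A. (2017). The minimum S-divergence estimator under continuous models: the Basu–Lindsay approach. *Statistical Papers* 58, 341–372.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research* 6, 695–709.

Lyu, S. (2009). Interpretation and generalization of score matching. *Proceedings of the 25th Conference on Uncertainty in Artificial Intelligence*.

Nagai, M. and Yano, K. (2026). The geometry of Stein's method of moments: a canonical decomposition via score matching. arXiv:2603.12843.

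Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.
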